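# Good-Enough Decomposition Contracts: Counterexamples to Soundness and a Short Proof of a Corrected Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts make it possible to verify a multi-agent system one agent at a time. Dewes and Dimitrova (2025) introduced good-enough decomposition contracts for LTL[$\mathcal F$] specifications that combine local tasks with a shared safety requirement. Their main theorem states that a system satisfying such a contract satisfies the specification. We show that this is false as stated, already for two agents with one output bit each, so it has no proof at full strength.

We then give a short proof under two additional hypotheses, neither of which can be dropped. The first excludes trade-offs that involve non-safety local specifications. The second asks each agent to preserve all assumptions when it responds to a trace that meets the contract's values and assumptions. The second hypothesis is automatic if each guarantee concerns only the inputs and the agent's own outputs, and each agent assumes exactly the guarantees of the others. Contracts of this form, with one value decomposition per entry, are both sound and complete.

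## 1 Introduction

The agents of a multi-agent system (MAS) often have tasks of their own and a constraint that they must respect together. When the environment makes it impossible to fulfil everything, one asks for the best value that the environment permits. This is *good-enough* satisfaction (Almagor and Kupferman 2020), and the values can be specified in the logic LTL[$\mathcal F$] (Almagor, Boker, and Kupferman 2016).

To verify this requirement agent by agent, Dewes and Dimitrova (2025), henceforth DD, proposed *good-enough decomposition contracts* (GEDC), building on their earlier work (Dewes and Dimitrova 2023). DD's main result, their Theorem 1, asserts that these contracts are sound. Its proof builds traces by a nested induction over positions and agents, and ends with a case analysis and an argument by contradiction. Their Theorem 2 asserts completeness.

In this paper we look for a simpler proof of soundness. **The theorem cannot be proved at full strength, because it is false.** We prove the following instead.

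- Soundness fails for two independent reasons (Theorem 1).
- It holds when the contract is *balanced* and the system is *stable* (Theorem 2). The proof iterates one map and takes a limit, and uses nothing beyond the definitions.
- For *separable* contracts, stability follows from contract satisfaction (Proposition 1). DD's statement therefore holds unchanged for balanced separable contracts.
- Balanced separable contracts suffice for every correct system (Theorem 3). This strengthens DD's completeness theorem.

The closest precursor of our argument is the theorem of Damm and Finkbeiner (2014) that dominant strategies compose for safety properties. From it we take the idea of exchanging one agent's behavior at a time. Finkbeiner and Passing (2020) extend that theorem to properties whose liveness part is affected by a single component. Our limit step is the usual fixed-point iteration for strictly causal maps. The treatment of non-collaborative behavior, and the grouping of inputs in the completeness proof, come from DD.

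The next example shows one of the two failures. It adapts the known example of processes that wait for each other (Finkbeiner and Passing 2020, 2022).

**Example 1.1.** Two radio stations share the rule that every transmission must be answered by the other station in the next step. Each station's own task is to start silent and transmit at some later time. The designer requires the shared rule and at least one of the two tasks.

Suppose each station transmits only in reply. Against any fixed behavior of its partner, it could do no better for the designer. Together, however, the stations are silent forever. A GEDC can accept this system, because it lets each station count on the *other* task being fulfilled.

## 2 Preliminaries

**Languages.** Let $AP$ be a finite set of propositions. A *trace* is a word $\tau\in(2^{AP})^\omega$, with positions numbered from $0$. Its projection to $X\subseteq AP$ is $\tau_X$.

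A set $L$ of traces is a *safety language* if every trace outside $L$ has a finite prefix with no extension in $L$. Thus, if arbitrarily long prefixes of $\sigma$ extend to traces in a safety language $L$, then $\sigma\in L$. Intersections of safety languages are safety languages.

**The Logic LTL[$\mathcal F$].** This logic extends LTL with functions on $[0,1]$. A formula $\varphi$ assigns to each trace $\tau$ a value $[\![\varphi,\tau]\!]$ from a finite set $\mathit{Vals}(\varphi)\subseteq[0,1]$ (Almagor, Boker, and Kupferman 2016). It is a *safety formula* if $\{\tau : [\![\varphi,\tau]\!]\ge u\}$ is a safety language for every $u\in\mathit{Vals}(\varphi)$.

Our counterexamples use only ordinary LTL, with values $0$ and $1$ and the operators $\bigcirc$ (next), $\Diamond$ (eventually) and $\Box$ (always).

## 3 Multi-Agent Systems and Their Quantitative Specifications

We use DD's model in a shorter notation.

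**Agents and Responses.** Let $AP=I\uplus O_1\uplus\dots\uplus O_n$, and put $O_{\bar a}=\bigcup_{b\ne a}O_b$. A MAS is a tuple $\mathcal S=\langle M_1,\dots,M_n\rangle$ of Moore machines, where $M_a$ reads $I\cup O_{\bar a}$ and writes $O_a$. The output of $M_a$ at position $k$ depends only on what it has read before position $k$.

An *$a$-variant* of $\tau$ is a trace that agrees with $\tau$ outside $O_a$. The *response* $R_a\tau$ is the $a$-variant of $\tau$ whose $O_a$-part is $M_a(\tau_{I\cup O_{\bar a}})$.

The *execution* $\mathcal S(x)$ on input $x\in(2^I)^\omega$ is the unique trace $\sigma$ with $\sigma_I=x$ and $R_a\sigma=\sigma$ for all $a$. Its outputs at position $k$ depend only on the inputs before position $k$.

**Good-Enough Satisfaction.** An input $x$ is *$u$-hopeful* for $\Phi$ if $[\![\Phi,\tau]\!]=u$ for some $\tau$ with $\tau_I=x$. We write $\mathcal S\models\Phi$ if $[\![\Phi,\mathcal S(x)]\!]\ge u$ whenever $x$ is $u$-hopeful.

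**Compositional Specifications.** Throughout, $\Phi=\mathit{comb}(\varphi_1,\dots,\varphi_n,\Psi)$, where

- $\mathit{comb}$ is non-decreasing in the coordinatewise order,
- the *local* formula $\varphi_a$ mentions only $I\cup O_a$, and
- the *shared* formula $\Psi$ is a safety formula.

We put
$$\mathrm{val}(\tau)=\big([\![\varphi_1,\tau]\!],\dots,[\![\varphi_n,\tau]\!],[\![\Psi,\tau]\!]\big),$$
so that $[\![\Phi,\tau]\!]=\mathit{comb}(\mathrm{val}(\tau))$. Such vectors are indexed by $1,\dots,n,s$ and compared coordinatewise.

## 4 Soundness and Completeness of Quantitative Contracts

We first recall DD's contracts, then give the counterexamples, and finally prove the corrected rule.

**Definition 1 (GEDC; DD, Definitions 2–4).** A GEDC $\mathcal C$ for $\Phi$ consists of a set of *entries* $(v,H,D)$, and of an *assumption* $A_a^v$ and a *guarantee* $G_a^v$ for each agent $a$ and each $v\in\mathit{Vals}(\Phi)$. Writing $A^v=\bigcap_aA_a^v$, the following must hold.

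- **(C1)** In each entry, $v\in\mathit{Vals}(\Phi)$, $H$ is a set of inputs, and $D$ is a set of vectors called *decompositions*. Each $d\in D$ satisfies $\mathit{comb}(d)=v$ and equals $\mathrm{val}(\tau)$ for some trace $\tau$.
- **(C2)** $A_a^v$ and $G_a^v$ are safety languages, and $\bigcap_{b\ne a}G_b^v\subseteq A_a^v$.
- **(C3)** Every finite prefix of a trace in $A_a^v$ extends to a trace in $A_a^v$ whose next letter has any prescribed $O_a$-part. The same holds for $G_a^v$, with $O_{\bar a}$ in place of $O_a$.
- **(C4)** If $x$ is $u$-hopeful, there are an entry $(v,H,D)$ with $v\ge u$ and $x\in H$, and a trace $\tau\in A^v$ with $\tau_I=x$ and $\mathrm{val}(\tau)\in D$.

DD also list an input coverage condition, which is contained in (C4).

A trace $\tau$ *meets $d$ for $a$* if $[\![\varphi_a,\tau]\!]\ge d[a]$ and $[\![\Psi,\tau]\!]\ge d[s]$. It is *$D$-collaborative for $a$* if some $a$-variant of it meets some $d\in D$ for $a$.

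**Definition 2 (Contract satisfaction; DD, Definition 5).** We write $\mathcal S\models\mathcal C$ if the following hold for every agent $a$, entry $(v,H,D)$ and trace $\tau$ with $\tau_I\in H$ and $R_a\tau\in A_a^v$.

- **(i)** If an $a$-variant of $\tau$ meets $d\in D$ for $a$, then $R_a\tau$ meets for $a$ some $d'\in D$ with $d'[b]=d[b]$ for all agents $b\ne a$.
- **(ii)** If $\tau$ is $D$-collaborative for $a$, then $R_a\tau\in G_a^v$.
- **(iii)** If $\tau$ is not $D$-collaborative for $a$, then $R_a\tau$ maximizes the value of $\varphi_a$ among all traces with input $\tau_I$.

DD preface (i) with the condition that $\tau$ is collaborative, which the premise of (i) already implies. Their Theorem 1 claims that $\mathcal S\models\mathcal C$ always implies $\mathcal S\models\Phi$.

### Two Counterexamples

In both examples $n=2$, $I=\emptyset$ and $O_a=\{p_a\}$. The contract has a single entry $(1,H,D)$, where $H$ consists of the unique input. Assumptions and guarantees are the same for all values, so we omit their superscripts. We identify LTL formulas with their languages and put
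$$E_1=\Box(p_2\to\bigcirc p_1),\qquad E_2=\Box(p_1\to\bigcirc p_2).$$

**Example 4.1 (Agents that make each other non-collaborative).** Let
$$\varphi_1=\varphi_2=\mathsf{true},\qquad \Psi=\Box(\neg p_1\wedge\neg p_2),\qquad \Phi=\varphi_1\wedge\varphi_2\wedge\Psi .$$
Take $D=\{(1,1,1)\}$, $G_1=A_2=E_1$ and $G_2=A_1=E_2$. Let $M_a$ output $p_a$ at every step.

Under its assumption, each agent expects its partner to answer and thereby violate $\Psi$. It is therefore excused from $\Psi$. The execution $\{p_1,p_2\}^\omega$ has value $0$, whereas $\emptyset^\omega$ has value $1$.

**Example 4.2 (Agents that rely on different decompositions).** This formalizes Example 1.1. Let
$$\varphi_a=\neg p_a\wedge\Diamond p_a,\qquad \Psi=E_1\wedge E_2,\qquad \Phi=(\varphi_1\vee\varphi_2)\wedge\Psi .$$
Take $D=\{(1,0,1),(0,1,1)\}$, and let all assumptions and guarantees be $\mathsf{true}$. Let $M_a$ be the *copy machine*: it is silent at position $0$, and outputs $p_a$ at position $k+1$ exactly when $p_{3-a}$ holds at position $k$.

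The execution $\emptyset^\omega$ has value $0$, whereas $\{p_2\}\{p_1,p_2\}^\omega$ has value $1$.

**Theorem 1 (Failure of soundness).** *In each of Examples 4.1 and 4.2, $\Phi$ is a compositional specification, $\mathcal C$ is a GEDC for $\Phi$, and $\mathcal S\models\mathcal C$, but $\mathcal S\not\models\Phi$.*

Appendix A checks every condition.

*Remark.* The examples refute two different steps in DD's appendix. Their Property 1 says that every prefix of the execution extends to a trace of the required value. This fails in Example 4.1. Its proof applies Definition 2 to a response that has not been shown to satisfy the agent's assumption.

Their Case 1 infers the value of $\Phi$ from clause (i) for one agent. In Example 4.2 the execution meets $(0,1,1)$ for agent 1 and $(1,0,1)$ for agent 2, but its value vector is $(0,0,1)$.

### A Corrected Rule

We add one hypothesis for each failure.

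**Definition 3 (Balance).** For an entry $(v,H,D)$ and $d\in D$, obtain $\underline d$ from $d$ by replacing $d[a]$ with $\min_{e\in D}e[a]$ for every agent $a$ whose $\varphi_a$ is not a safety formula. The contract is *balanced* if $\mathit{comb}(\underline d)=v$ for all entries and all $d\in D$.

For instance, a contract is balanced if every $D$ is a singleton, or if all local formulas are safety formulas.

**Definition 4 (Stability).** A trace $\tau$ is *good* for an entry $(v,H,D)$ if $\tau_I\in H$, $\tau\in A^v$, and $\mathrm{val}(\tau)\ge d$ for some $d\in D$. The system $\mathcal S$ is *stable* for $\mathcal C$ if $R_a\tau\in A^v$ for every entry $(v,H,D)$, every trace $\tau$ good for it, and every agent $a$.

**Theorem 2 (Soundness under balance and stability).** *Let $\mathcal C$ be a balanced GEDC for $\Phi$, and let $\mathcal S$ be stable for $\mathcal C$. If $\mathcal S\models\mathcal C$, then $\mathcal S\models\Phi$.*

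*Proof.* Let $x$ be $u$-hopeful and let $\sigma=\mathcal S(x)$. By (C4) there are an entry $(v,H,D)$ with $v\ge u$ and a good trace $\tau^0$ with input $x$. Define
$$\tau^{k+1}=R_n\cdots R_1\,\tau^k .$$

*Every $\tau^k$ is good.* Let $\tau$ be good, with $\mathrm{val}(\tau)\ge d\in D$. By stability, $R_a\tau\in A^v$. Since $\tau$ itself meets $d$ for $a$, clause (i) gives a vector $d'\in D$ that $R_a\tau$ meets for $a$. For each agent $b\ne a$, the value of $\varphi_b$ is unchanged and $d'[b]=d[b]$. Hence $\mathrm{val}(R_a\tau)\ge d'$, and $R_a\tau$ is good.

*The trace $\tau^k$ agrees with $\sigma$ before position $k$.* Suppose a trace with input $x$ agrees with $\sigma$ before position $k$. Since $M_a$ is a Moore machine, applying $R_a$ makes its $O_a$-part agree with that of $R_a\sigma=\sigma$ through position $k$, and changes nothing outside $O_a$. A round of $n$ responses therefore gains one position.

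*Passing to the limit.* As $D$ is finite, some $d\in D$ satisfies $\mathrm{val}(\tau^k)\ge d$ for infinitely many $k$. By safety, $\sigma\in A^v$, and $\mathrm{val}(\sigma)$ is at least $d$ in every coordinate whose formula is a safety formula, including $s$.

Since $R_a\sigma=\sigma\in A_a^v$, Definition 2 applies to $\sigma$ for every agent $a$. It gives $[\![\varphi_a,\sigma]\!]\ge\min_{e\in D}e[a]$: by (i) if $\sigma$ is $D$-collaborative for $a$, and otherwise by (iii), comparing with $\tau^0$. Thus $\mathrm{val}(\sigma)\ge\underline d$, and
$$[\![\Phi,\sigma]\!]\ \ge\ \mathit{comb}(\underline d)\ =\ v\ \ge\ u. \qquad\blacksquare$$

Neither hypothesis can be dropped. The contract of Example 4.1 is balanced because $D$ is a singleton. The system of Example 4.2 is stable because its assumptions are trivial.

Stability is a condition on the system. For the following contracts it is a consequence of Definition 2, and need not be assumed.

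**Definition 5 (Separability).** A GEDC is *separable* if, for all $a$ and $v$, membership in $G_a^v$ depends only on the projection to $I\cup O_a$, and $A_a^v=\bigcap_{b\ne a}G_b^v$.

Contracts of a similar shape are common; see, for example, Adalat, Hamel-De le Court, and Belardinelli (2026).

**Proposition 1.** *If $\mathcal C$ is separable and $\mathcal S\models\mathcal C$, then $\mathcal S$ is stable for $\mathcal C$.*

*Proof.* Let $\tau$ be good for $(v,H,D)$. The language $A_a^v=\bigcap_{b\ne a}G_b^v$ contains $\tau$ and does not depend on $O_a$, so it contains $R_a\tau$. As $\tau$ is $D$-collaborative for $a$, clause (ii) gives $R_a\tau\in G_a^v$. So $R_a\tau$ satisfies all guarantees for $v$, and hence all assumptions for $v$. ∎

Restricting to such contracts loses no correct system.

**Theorem 3 (Completeness).** *If $\mathcal S\models\Phi$, then $\mathcal S$ satisfies a separable GEDC for $\Phi$ in which every $D$ is a singleton.*

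*Proof.* For each vector $d$ such that $H_d=\{x:\mathrm{val}(\mathcal S(x))=d\}$ is nonempty, take the entry $(\mathit{comb}(d),H_d,\{d\})$. For all $v$, put
$$G_a^v=\{\tau:\tau_{O_a}=\mathcal S(\tau_I)_{O_a}\},\qquad A_a^v=\bigcap_{b\ne a}G_b^v .$$

Separability and (C1) hold by construction. A violation of $G_a^v$ at position $k$ is determined by the first $k+1$ letters, which gives (C2). Condition (C3) holds because $A_a^v$ does not depend on $O_a$ and $G_a^v$ does not depend on $O_{\bar a}$. Since $\mathcal S\models\Phi$, the trace $\mathcal S(x)$ witnesses (C4).

Now suppose $\tau_I=x\in H_d$ and $R_a\tau\in A_a^v$. Then $\tau$ is an $a$-variant of $\mathcal S(x)$, so $R_a\tau=\mathcal S(x)$. This trace has value vector $d$ and lies in $G_a^v$, so (i) and (ii) hold. It also shows that $\tau$ is $\{d\}$-collaborative for $a$, so (iii) is vacuous. ∎

Theorem 2, Proposition 1 and Theorem 3 together give a sound and complete rule.

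**Corollary 1.** *For every compositional specification $\Phi$ and every MAS $\mathcal S$, we have $\mathcal S\models\Phi$ if and only if $\mathcal S$ satisfies some balanced separable GEDC for $\Phi$.*

*Remark.* DD's completeness proof uses the same entries, but takes $G_a^v$ to be the set of all traces consistent with $M_a$. Their completeness statement is correct, but that contract can also accept incorrect systems.

To see this, apply their construction to the two copy machines, which satisfy the specification of Example 4.1. The resulting assumptions imply those of that example. The constant machines of Example 4.1 therefore satisfy this contract too, by the argument in Appendix A.

## 5 Compositional Verification

Corollary 1 uses Definition 2 unchanged. For balanced separable contracts, any procedure that checks contract satisfaction is therefore a sound verification method. For other balanced contracts it suffices to check stability as well, which can also be done one machine at a time.

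We use one external result. For every LTL[$\mathcal F$] formula $\varphi$ and every $V\subseteq\mathit{Vals}(\varphi)$, one can construct a Büchi automaton for $\{\tau:[\![\varphi,\tau]\!]\in V\}$ (Almagor, Boker, and Kupferman 2016).

**Proposition 2.** *Fix $\Phi$ and a GEDC with finitely many entries, whose input sets and assumptions are given by Büchi automata. The stability condition for agent $a$ can be decided in time linear in $|M_a|$, without the other machines.*

*Proof.* A violation for an entry $(v,H,D)$ is a pair $(\tau,\rho)$ such that $\tau$ is good, $\rho$ is an $a$-variant of $\tau$, $\rho\notin A^v$, and $R_a\rho=\rho$. Büchi automata are closed under Boolean operations, so the first three conditions are recognized by an automaton over pairs of letters that does not depend on $M_a$. Its product with $M_a$ enforces the fourth condition. Emptiness of this product is decidable in linear time. ∎

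## 6 Conclusion

GEDCs as defined by DD are complete but not sound. Under balance and stability, soundness has a short proof: responses keep traces good, and repeated responses converge to the execution. Balanced separable contracts are sound and complete with the original satisfaction relation.

The repair does not cover all of DD's benchmark contracts. The one for `tasks_collab` has the separable singleton form. The one for `delivery_vehicles` is neither separable nor balanced, and we make no claim about the systems that satisfy it.

## References

Adalat, O.; Hamel-De le Court, E.; and Belardinelli, F. 2026. Contract-Based Compositional Shielding for Safe Multi-Agent Reinforcement Learning. arXiv:2606.14130.

Almagor, S.; Boker, U.; and Kupferman, O. 2016. Formally Reasoning About Quality. *Journal of the ACM* 63(3).

Almagor, S.; and Kupferman, O. 2020. Good-Enough Synthesis. In *CAV 2020*.

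Damm, W.; and Finkbeiner, B. 2014. Automatic Compositional Synthesis of Distributed Systems. In *FM 2014*.

Dewes, R.; and Dimitrova, R. 2023. Compositional High-Quality Synthesis. In *ATVA 2023*.

Dewes, R.; and Dimitrova, R. 2025. Contract-based Design and Verification of Multi-Agent Systems with Quantitative Temporal Requirements. In *AAAI 2025*. Full version: arXiv:2412.13114.

Finkbeiner, B.; and Passing, N. 2020. Dependency-based Compositional Synthesis (Full Version). arXiv:2007.06941.

Finkbeiner, B.; and Passing, N. 2022. Synthesizing Dominant Strategies for Liveness (Full Version). arXiv:2210.01660.

## A Proofs from Section 4

*Proof of Theorem 1.* In both examples $\mathit{comb}$ is built from $\min$ and $\max$, the formula $\varphi_a$ mentions at most $p_a$, and $\Psi$ is a safety formula. So $\Phi$ is compositional. The execution has value $0$ while another trace has value $1$, so $\mathcal S\not\models\Phi$. It remains to check Definitions 1 and 2. By symmetry we consider only agent 1.

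**Example 4.1.** The trace $\emptyset^\omega$ lies in $E_1\cap E_2$ and has value vector $(1,1,1)$. This gives (C1) and (C4). Condition (C2) holds because $E_1$ and $E_2$ are safety languages, $A_1=G_2$ and $A_2=G_1$.

For (C3), let $w$ be a prefix of a trace in $A_1=G_2=E_2$, and let $o\subseteq\{p_1\}$. Then $w\,(o\cup\{p_2\})\,\{p_2\}^\omega\in E_2$. The case of $A_2=G_1=E_1$ is symmetric.

For Definition 2, suppose $R_1\tau\in A_1=E_2$. Since $R_1\tau$ has $p_1$ at position $0$, it has $p_2$ at position $1$. So does every $1$-variant of $\tau$, and all of them violate $\Psi$. Thus $\tau$ is not $D$-collaborative for agent 1, and (i) and (ii) are vacuous. Clause (iii) holds because $\varphi_1=\mathsf{true}$.

**Example 4.2.** The traces $\{p_2\}\{p_1,p_2\}^\omega$ and $\{p_1\}\{p_1,p_2\}^\omega$ have value vectors $(1,0,1)$ and $(0,1,1)$. This gives (C1) and (C4). Conditions (C2) and (C3) and clause (ii) are trivial. For (i) and (iii), take any trace $\tau$ and let $\rho=R_1\tau$.

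*Case 1: $p_2$ never occurs in $\tau$.* Then $\rho=\emptyset^\omega$, which meets $(0,1,1)$ for agent 1. So $\tau$ is $D$-collaborative for agent 1, and (iii) is vacuous. No $1$-variant meets $(1,0,1)$ for agent 1, because any occurrence of $p_1$ would violate $E_2$. Hence (i) holds with $d'=d$.

*Case 2: $p_2$ occurs in $\tau$.* Then $\rho$ satisfies $\varphi_1$, so (iii) holds. Suppose a $1$-variant $\tau'$ of $\tau$ meets some $d\in D$ for agent 1. Then $\tau'$ satisfies $E_1$, so it has $p_1$ at every position where $\rho$ does. It also satisfies $E_2$, so each such position is followed by $p_2$. Hence $\rho$ satisfies $E_2$, and it satisfies $E_1$ by construction. Thus $\rho$ satisfies both $\varphi_1$ and $\Psi$, and (i) holds with $d'=d$. ∎
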